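\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Inf}{\textsf{Inf}}
\newcommand{\Ev}{\textsf{Ev}}
\newcommand{\UR}{\textsf{UR}}
\newcommand{\Next}{\textsf{Next}}
\newcommand{\Out}{\Theta_{\Delta}}
\newcommand{\Lfin}{\mathcal{L}_e(G)}
\newcommand{\Linf}{\mathcal{L}_e^{\omega}(G)}

\title{\LARGE \bf A Short Proof of the Loop Criterion for\\
Output-Fair Diagnosability of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns fault diagnosis of finite automata whose transitions
emit non-deterministic outputs from a finite alphabet. Dong, Gao, Yin and
Li showed that such a system fails to be output-fairly diagnosable
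(OF-diagnosable) exactly when its verification structure has a reachable
loop that is fair and uncertain. We give a short, self-contained proof of
this theorem. An undetected fair execution is cut, after a finite prefix,
into rounds that all contain the same events. Two rounds end in the same
state, and the stretch between these endpoints is the required loop. Only
one lemma is needed, which says what an uncertain state means. As a
by-product, the same cut shows that OF-diagnosability can be decided in
time polynomial in the numbers of states, events and output symbols.
\end{abstract}

\section{Introduction}

A fault in an engineering system usually has to be inferred from indirect
measurements. For discrete-event systems (DES), Sampath et al.\
\cite{sampath} formalized the possibility of such an inference as
\emph{diagnosability}. The notion was later extended to sensors that
sometimes lose a reading \cite{carvalho} and to transitions that may emit
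any of several symbols \cite{takai}.

These extensions allow a sensor to withhold an informative reading
forever. Dong, Gao, Yin and Li \cite{source} excluded this behavior by an
\emph{output fairness} assumption and called the resulting property
OF-diagnosability. Their main result \cite[Theorem~2]{source} states that
the property fails if and only if a finite verification structure $V$
contains a reachable fair and uncertain loop (FU-loop).

The proof in \cite{source} uses two lemmas to pass between fair infinite
strings and fair loops. The second relies on the existence of a loop whose
events are exactly those that recur in a given string, which is asserted
from the finiteness of $V$. Uncertainty is then handled separately,
through properties of certain and uncertain states that are stated without
proof.

We know of no other proof of this criterion. The closest later work, by
Dong, Yin and Li \cite{uniform}, treats arbitrary sensor constraints in
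linear temporal logic (LTL) through B\"uchi automata, with output fairness
as a special case. Its complexity bound is polynomial in the plant and
exponential in the formula, and the output fairness formula grows with the
plant.

In this paper, we prove the criterion by securing fairness \emph{before}
looking for a loop. We cut the tail of an undetected execution into
rounds, each containing exactly the recurring events. Every stretch of
consecutive rounds is then already fair and uncertain, and the pigeonhole
principle closes one such stretch into a loop. The two loop lemmas and the
analysis of certain states are not needed. The argument also works on
pairs of states, which gives a polynomial-time test in place of the
exponential one in \cite{source}.

The definitions and the statements of Theorems~\ref{thm:diagnoser}
and~\ref{thm:main} are from \cite{source}, and our tools are classical.
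Lemma~\ref{lem:unc} is the usual invariant of the subset construction; see
\cite{yin}, which also describes the product of a plant with its observer.
Extracting and repeating a loop goes back to B\"uchi \cite{buchi}, and the
``if'' direction repeats the loop just as \cite{source} does. Waiting for
each of finitely many recurring events is the idea behind the reduction of
generalized B\"uchi acceptance to ordinary acceptance \cite{baier}.
Pigeonhole arguments are standard for diagnosability without fairness;
see, e.g., \cite{zhang}. Our contribution is to combine these tools into a
shorter proof, which uses no cited result.

\section{Preliminary}

\subsection{System Model}

The plant is a deterministic finite-state automaton $G=(Q,\Sigma,f,q_0)$
with states $Q$, events $\Sigma$, partial transition function
$f:Q\times\Sigma\to Q$ and initial state $q_0$. Transition functions are
extended to strings as usual, and $\varepsilon$ is the empty string.
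Prefixes are always finite. We write $\Ev(u)$ for the set of letters in a
finite string $u$, and $\Inf(s)$ for the set of letters occurring
infinitely often in an infinite string $s$.

\subsection{Non-Deterministic Observations}

Let $\Delta$ be a finite output alphabet and
$\Delta_\varepsilon=\Delta\cup\{\varepsilon\}$. The output function
$\mathcal{O}:Q\times\Sigma\to 2^{\Delta_\varepsilon}$ lists the readings
that each transition may produce. The set of \emph{extended events} is
$\Sigma_e=Q\times\Sigma\times\Delta_\varepsilon$. A finite or infinite
string
\[
s=(q_0,\sigma_0,\delta_0)(q_1,\sigma_1,\delta_1)\cdots
\]
is generated by $G$ if
$q_0\xrightarrow{\sigma_0}q_1\xrightarrow{\sigma_1}\cdots$ is a path of
$G$ from its initial state and $\delta_i\in\mathcal{O}(q_i,\sigma_i)$ for
all $i$. Its output is the concatenation
$\Out(s)=\delta_0\delta_1\cdots$, and it is \emph{silent} if
$\Out(s)=\varepsilon$. The finite and infinite generated strings form the
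sets $\Lfin$ and $\Linf$, respectively.

\subsection{Fault Diagnosis}

Fix a set $\Sigma_F\subseteq\Sigma$ of fault events. An extended string is
\emph{faulty} if some $\sigma_i$ belongs to $\Sigma_F$, and \emph{normal}
otherwise. The observations that have a normal explanation form the
language
\[
K=\{\Out(w): w\in\Lfin \text{ is normal}\}.
\]
Each event emits at most one symbol, so every prefix of $\Out(w)$ is the
output of a prefix of $w$. Hence \emph{$K$ is prefix-closed}.

\section{Diagnosability with Output Fairness}

\subsection{$\Delta'$-Fairness Assumption}

Fix a set $\Delta'\subseteq\Delta_\varepsilon$ of fair outputs. Let
$\sigma_q^\delta$ be the proposition that the current event is
$(q,\sigma,\delta)$, and let
$\sigma_q=\bigvee_{\delta\in\mathcal{O}(q,\sigma)}\sigma_q^\delta$. The
LTL operator $\Box\lozenge$ means ``infinitely often''.

\begin{mydef}
A string $s\in\Linf$ is \emph{fair} if it satisfies
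\[
\bigwedge_{q\in Q,\,\sigma\in\Sigma}
\Big(\Box\lozenge\sigma_q\to
\bigwedge_{\delta\in\Delta'\cap\mathcal{O}(q,\sigma)}
\Box\lozenge\sigma_q^\delta\Big).
\]
\end{mydef}

Call a \emph{set} $A\subseteq\Sigma_e$ fair if
\begin{equation}\label{eq:fair}
(q,\sigma,\delta)\in A,\ \ \delta'\in\Delta'\cap\mathcal{O}(q,\sigma)
\ \Rightarrow\ (q,\sigma,\delta')\in A.
\end{equation}
A finite disjunction holds infinitely often exactly when one of its terms
does. Therefore \emph{$s$ is fair if and only if the set $\Inf(s)$ is
fair}.

\subsection{OF-Diagnosability}

\begin{mydef}\label{def:of}
System $G$ is \emph{OF-diagnosable} w.r.t.\ $\Sigma_F$, $\mathcal{O}$ and
$\Delta'$ if every fair faulty $s\in\Linf$ has a prefix $t$ such that all
$w\in\Lfin$ with $\Out(w)=\Out(t)$ are faulty.
\end{mydef}

The condition on $t$ says that $\Out(t)\notin K$. Thus $G$ is not
OF-diagnosable exactly when it has a \emph{witness}: a fair faulty string
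in $\Linf$ all of whose prefixes have outputs in $K$.

For completeness, we derive the operational meaning of the definition
\cite[Theorem~1]{source}, although it is not used later. A
\emph{diagnoser} is a map $D:\Out(\Lfin)\to\{0,1\}$. It is correct if
\begin{itemize}
\item[C1)] every fair faulty $s\in\Linf$ has a prefix $t$ with
$D(\Out(t))=1$; and
\item[C2)] $D(\Out(w))=0$ for every normal $w\in\Lfin$.
\end{itemize}

\begin{mythm}\label{thm:diagnoser}
System $G$ has a correct diagnoser if and only if it is OF-diagnosable.
\end{mythm}
\begin{proof}
C2 says that $D$ vanishes on $K$. The largest such map is the indicator of
the complement of $K$. Increasing $D$ preserves C1, so a correct diagnoser
exists exactly when this indicator satisfies C1. That is
Definition~\ref{def:of}.
\end{proof}

\begin{myexm}\label{ex:one}
Let $G$ have initial state $0$, fault event $\sigma_{\!f}$ and transitions
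\[
0\xrightarrow{a\backslash\{o_1\}}0,\qquad
0\xrightarrow{\sigma_{\!f}\backslash\{\varepsilon\}}1,\qquad
1\xrightarrow{b\backslash\{o_1,o_2\}}1,
\]
where each label shows an event and its possible outputs. Here
$K=\{o_1\}^*$. If $o_2\in\Delta'$, every fair faulty string emits $o_2$,
so $G$ is OF-diagnosable. Otherwise
$(0,\sigma_{\!f},\varepsilon)(1,b,o_1)^\omega$ is a witness.
\end{myexm}

\section{Verification of OF-Diagnosability}

We first recall the two automata of \cite{source} and then prove the
criterion.

\subsection{Augmented System}

The automaton $\tilde G$ reads extended events and remembers whether it
has seen a fault. Its state set is $\tilde Q=\tilde Q_N\cup\tilde Q_F$,
where $\tilde Q_N=Q\times\{N\}$ and $\tilde Q_F=Q\times\{F\}$, and it
starts in $\tilde q_0=(q_0,N)$. Its transitions are
\[
\tilde f\big((q,l),(q,\sigma,\delta)\big)=(f(q,\sigma),l')
\]
whenever $f(q,\sigma)$ is defined and $\delta\in\mathcal{O}(q,\sigma)$.
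Here $l'=F$ if $\sigma\in\Sigma_F$, and $l'=l$ otherwise. Consequently,
$\tilde q(t):=\tilde f(\tilde q_0,t)$ is defined exactly for $t\in\Lfin$,
and it lies in $\tilde Q_F$ exactly when $t$ is faulty.

\subsection{Verification Structure}

For $r\subseteq\tilde Q$ and $\delta\in\Delta$, let $\UR(r)$ be the set of
states reached from $r$ by silent strings, including the empty one. Let
$\Next(r,\delta)$ be the set of states reached from $r$ by one event with
output $\delta$.

The \emph{verification structure} $V$ has states
$\tilde Q\times2^{\tilde Q}$, events $\Sigma_e$ and initial state
$(\tilde q_0,\UR(\{\tilde q_0\}))$. An event $e$ is enabled at $(x,r)$
when $\tilde f(x,e)$ is defined, and it leads to $(\tilde f(x,e),r')$ with
\[
r'=\begin{cases}
r & \text{if } \Out(e)=\varepsilon,\\
\UR(\Next(r,\Out(e))) & \text{otherwise.}
\end{cases}
\]
Thus $V$ generates $\Lfin$. We write $v(t)$ for the state that it reaches
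on $t$. A state $(x,r)$ is \emph{uncertain} if $x\in\tilde Q_F$ and
$r\cap\tilde Q_N\neq\emptyset$.

\begin{mylem}\label{lem:unc}
For $t\in\Lfin$, the state $v(t)$ is uncertain if and only if $t$ is
faulty and $\Out(t)\in K$.
\end{mylem}
\begin{proof}
Put $E(\alpha)=\{\tilde q(w):w\in\Lfin,\ \Out(w)=\alpha\}$, so that
$E(\varepsilon)=\UR(\{\tilde q_0\})$. For $\delta\in\Delta$, a string has
output $\alpha\delta$ exactly when it consists of a string with output
$\alpha$, an event with output $\delta$, and a silent string. Hence
$E(\alpha\delta)=\UR(\Next(E(\alpha),\delta))$, and induction on the
length of $t$ gives $v(t)=(\tilde q(t),E(\Out(t)))$. Finally, $E(\alpha)$
meets $\tilde Q_N$ exactly when $\alpha\in K$.
\end{proof}

\subsection{Checking OF-Diagnosability}

A \emph{loop} is a closed walk in $V$ with at least one transition; states
and transitions may repeat. A loop labeled by the string $u$ is
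\begin{itemize}
\item \emph{reachable} if it starts at $v(t)$ for some $t\in\Lfin$;
\item \emph{fair} if the set $\Ev(u)$ satisfies \eqref{eq:fair};
\item \emph{uncertain} if all its states are uncertain.
\end{itemize}
An \emph{FU-loop} is a fair and uncertain loop. These are the notions of
\cite{source}, where positive length is implicit because loops are
repeated to form infinite strings.

\begin{mythm}\label{thm:main}
Let $G$ be a finite plant with finite output alphabet $\Delta$, and let
$\Delta'\subseteq\Delta_\varepsilon$. Then $V$ has a reachable FU-loop if
and only if $G$ is not OF-diagnosable w.r.t.\ $\Sigma_F$, $\mathcal{O}$
and $\Delta'$.
\end{mythm}
\begin{proof}
\emph{From a witness to a loop.} Let $s$ be a witness. Since $\Sigma_e$ is
finite, $\Inf(s)$ is nonempty, and $s$ has a faulty prefix $t_0$ after
which only events of $\Inf(s)$ occur. Cut the rest into \emph{rounds},
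ending each round as soon as it contains all these events:
\begin{equation}\label{eq:cut}
s=t_0u_1u_2\cdots,\qquad \Ev(u_k)=\Inf(s)\ \text{ for all }k\ge1.
\end{equation}
Put $t_k=t_0u_1\cdots u_k$. Since $V$ is finite, $v(t_i)=v(t_j)$ for some
$i<j$, so $u_{i+1}\cdots u_j$ labels a reachable loop. It is fair because
its event set is $\Inf(s)$. It is uncertain by Lemma~\ref{lem:unc},
because each of its states is reached by a faulty prefix of the witness.

\emph{From a loop to a witness.} Let $u$ label an FU-loop at $v(t)$. Then
$v(tu^k)=v(t)$ for all $k\ge0$, so $s=tu^\omega\in\Linf$. This string is
fair because $\Inf(s)=\Ev(u)$. By Lemma~\ref{lem:unc}, each $tu^k$ is
faulty and has its output in $K$. As $K$ is prefix-closed, every prefix of
$s$ has its output in $K$. Thus $s$ is a witness.
\end{proof}

\begin{remark}
The proof does not use the liveness assumption of \cite{source}, and it
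permits silent cycles. It also allows $\varepsilon\in\Delta'$, whereas
\cite[Theorem~2]{source} is stated for $\Delta'\subseteq\Delta$.
\end{remark}

\begin{myexm}
In Example~\ref{ex:one}, the only reachable uncertain state of $V$ is
$((1,F),\{(0,N),(1,F)\})$. Its only self-loop carries $(1,b,o_1)$, and the
set $\{(1,b,o_1)\}$ is fair exactly when $o_2\notin\Delta'$.
Theorem~\ref{thm:main} therefore recovers the earlier answer.
\end{myexm}

\subsection{A By-Product: Dropping the State Estimate}

The proof of the criterion is complete. We add one consequence of the cut
\eqref{eq:cut}. Since the cut does not refer to $V$, it can also be used
with the twin plant of \cite{jiang,yoo}. Only the faulty side will be
required to be fair, as in the treatment of weak fairness in
\cite{germanos}.

Define a graph on $\tilde Q\times\tilde Q_N$ with edges
\[
(x,y)\xrightarrow{(a,b)}(\tilde f(x,a),\tilde f(y,b))
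\]
for $a,b\in\Sigma_e\cup\{\varepsilon\}$ with $\Out(a)=\Out(b)$, whenever
the target is defined and lies in $\tilde Q\times\tilde Q_N$. The walks
from $(x,y)$ spell exactly the pairs $(u,z)$ of strings with equal outputs
for which $\tilde f(x,u)$ is defined and $\tilde f(y,z)\in\tilde Q_N$.
Indeed, one pairs the non-silent events in order and takes each silent
event alone.

Let $T$ be the subgraph induced by the vertices of
$\tilde Q_F\times\tilde Q_N$ that are reachable from
$(\tilde q_0,\tilde q_0)$. Call a closed walk in $T$ \emph{bad} if it
spells a pair $(u,z)$ with $\Ev(u)$ nonempty and fair.

\begin{myprop}
In the setting of Theorem~\ref{thm:main}, $G$ is not OF-diagnosable if and
only if $T$ has a bad closed walk. This can be decided in time polynomial
in $|Q|$, $|\Sigma|$ and $|\Delta|$.
\end{myprop}
\begin{proof}
Cut a witness as in \eqref{eq:cut} and put $m=|Q|^2$. Some normal string
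in $\Lfin$ has the same output as $t_0u_1\cdots u_m$. Split it as
$z_0z_1\cdots z_m$ with $\Out(z_0)=\Out(t_0)$ and $\Out(z_k)=\Out(u_k)$
for $k\ge1$. The pairs $(t_0,z_0),(u_1,z_1),\dots,(u_m,z_m)$ are spelled
by consecutive walks whose $m+1$ endpoints lie in $T$. Two endpoints
coincide, and the walk between them is bad.

Conversely, suppose that $(t,w)$ leads from $(\tilde q_0,\tilde q_0)$ to a
bad closed walk spelling $(u,z)$. Then $tu^\omega\in\Linf$ is fair and
faulty. Each $tu^k$ has the output of the normal string $wz^k\in\Lfin$,
and $K$ is prefix-closed, so $tu^\omega$ is a witness.

To search for a bad walk, we use the standard pruning for strong fairness
\cite{emerson}, which \cite{source} applies to $V$. For a strongly
connected component $C$ of the current graph, initially $T$, let
$A_C\subseteq\Sigma_e$ consist of the first labels, other than
$\varepsilon$, of the edges inside $C$. While the first label of an edge
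inside some $C$ violates \eqref{eq:fair} for $A=A_C$, delete that edge and
recompute the components.

An intact bad walk lies in one component and supplies every event that
\eqref{eq:fair} demands for its edges, so it never loses an edge. At
termination every $A_C$ is fair, so if some $A_C$ is nonempty, a closed
walk through all edges inside $C$ is bad. Hence $T$ has a bad closed walk
exactly when some final $A_C$ is nonempty. The whole graph has $2|Q|^2$
vertices and polynomially many edges, and each iteration deletes one edge
in polynomial time.
\end{proof}

\section{Conclusion}

We gave a short proof of the FU-loop criterion of Dong, Gao, Yin and Li
for finite plants with finitely many outputs. It consists of the invariant
of the state estimate, a cut of the execution into rounds, and one use of
the pigeonhole principle. Applied to pairs of states, the same cut yields
a polynomial-time test for OF-diagnosability.

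\end{document}
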